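\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\grp}{\theta^{\mathrm{grp}}}
\newcommand{\add}{\theta^{\mathrm{add}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Error Rates for Influence Functions\\ in Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive models are trained on noisy text-image pairs, and influence functions are used to predict what removing some of these pairs would do. The existing guarantee, due to Hu et al., assumes convexity, compares the prediction with a surrogate for retraining, and is of the same order as the effect being predicted. We show that their estimator can point in the wrong direction, and we determine the optimal error with respect to true retraining. Let $k$ of $n$ pairs be removed, and put $h=\min\{B,e^{2/\tau}\}$ for batch size $B$ and temperature $\tau$. Near a nondegenerate local minimum of a smooth, possibly non-convex model, the optimal worst-case error is $\Theta(k^2h^2/n^2)$. For random removals it is $\Theta(k(k+h)/n^2)$ with fixed batches and $\Theta(kh/n^2)$ with reshuffled batches. The last rate is attained by a rescaled sum of per-pair scores, up to a constant fraction of removed data, even when a typical batch loses many pairs. The upper bounds are free of the dimension and assume no data distribution. The lower bounds cover every estimator built from two derivatives of the model. Under reshuffling we also prove matching lower bounds for additive scores fitted with unlimited retraining.
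\end{abstract}

\section{Introduction}

Models such as CLIP \citep{radford} learn from large collections of text-image pairs, some of which are mismatched. To decide whether a group of pairs is harmful, one would like to know the model that training would have produced without it. Retraining for each candidate group costs too much. Influence functions \citep{kohliang} replace retraining by one linear solve at the trained parameters.

In a contrastive loss, a pair is the positive sample in its own terms and a negative sample in all other terms of its batch. \citet{hu} proposed the Extended Influence Function for Contrastive Loss (ECIF) to account for both roles, and proved an error bound for it. Three difficulties remain. (i) The bound assumes convexity and measures the distance to the minimizer of a surrogate loss. It also contains a term of order $k/n$, which is the order of the parameter change itself. (ii) A \emph{hub}, that is, a pair close to many others, can be the dominant negative of a whole batch. It is not known how this limits accuracy at a given batch size and temperature. (iii) Training usually reshuffles the batches. Once $k$ is much larger than $n/B$, a typical batch contains many removed pairs, and these interact through the softmax.

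We resolve these difficulties by proving the matching upper and lower bounds of Table~\ref{tab}. Our contributions are the following.
\begin{itemize}
\item We show that ECIF has an error of order $k/n$ on a convex example. With the exact negative term, the error against true retraining is $O(m(T)^2)$, where $m(T)$ is the softmax mass of the removed set $T$. This needs no convexity (Theorem~\ref{thm:group}).
\item Under reshuffling, we prove that a rescaled sum of per-pair scores has mean error $O(kh/n^2)$, up to a constant fraction of randomly removed data (Theorem~\ref{thm:add}).
\item We prove that all rates in Table~\ref{tab} are optimal jointly in $n$, $k$, $B$ and $\tau$. Additive scores attain three of them. For worst-case removal from fixed batches at low temperature, every additive rule can incur a first-order error (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering
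\caption{Optimal parameter error of second-order estimators, at fixed smoothness and curvature constants. Here $h=\min\{B,e^{2/\tau}\}$, $\tau\le1/2$, $2\le B\le n/2$, and $c$ is a small constant.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & Worst removed set ($kh\le cn$) & Random removed set ($k\le cn$)\\
\midrule
Fixed batches & $\Theta(k^2h^2/n^2)$ & $\Theta(k(k+h)/n^2)$\\
Reshuffled batches & $\Theta(k^2h^2/n^2)$ & $\Theta(kh/n^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent{\bf Contrastive Learning.} Our reshuffled objective is the average of the loss over all mini-batches, as studied by \citet{cho}. In work on differential privacy, \citet{kong} bound the change of a batch gradient under one deletion by a constant of order $e^2$ at temperature one, for every batch size. The gradient estimate in Lemma~\ref{lem:sens} is a data-dependent form of their bound. Hubs in nearest-neighbor geometry are discussed by \citet{hubs}. \citet{ki} give influence-inspired scores for selecting CLIP data, which are not designed to estimate the retrained parameters.

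\medskip
\noindent{\bf Influence Function.} For sums of pointwise losses, error bounds go back to \citet{giordano} and \citet{koh}. Treating each batch as one data point, analyses of this kind give the rate $(kB/n)^2$, which is informative only for $k\ll n/B$. \citet{rh} analyze the Newton step under local conditions and obtain rates, sharp up to logarithms, for logistic regression with Gaussian features when $k$ and the dimension are $\ll\sqrt n$. They also show that multiplying additive scores by $n/(n-k)$ improves accuracy for random removals. We borrow that rescaling, and Lemma~\ref{lem:pert} is a standard local argument of the kind they use.

For non-decomposable losses, the closest works are \citet{hu} and \citet{deng}. The latter define the versatile influence function (VIF) through the exact difference between the full and the reduced loss. Our group estimator is their formula applied to a set, and we do not claim it as new. Their guarantees compare VIF with the classical influence function for M-estimation and Cox regression. To our knowledge, optimal rates against contrastive retraining have not been obtained before.

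Our proofs use two classical ideas. One is the representation of a softmax by a random ranking \citep{plackett,yellott}. The other is that second differences control the nonlinear part of a finite-population statistic \citep{bg}.

\section{Preliminaries}

\noindent{\bf Contrastive Loss.} Pair $i\in[n]$ has unit text and image embeddings $u_i(\theta)$ and $v_i(\theta)$, where $\theta\in\mathbb R^d$. The similarity scores are $S_{ij}=\langle u_i,v_j\rangle/\tau$. Each pair $i$ owns two \emph{anchors} $a$: a text-to-image anchor with $s_{aj}=S_{ij}$, and an image-to-text anchor with $s_{aj}=S_{ji}$. For a batch $b\ni i$, define
\[
\ell_{a,b}=\log\sum_{j\in b}e^{s_{aj}}-s_{ai},\qquad
p_{a,b}(j)=\frac{e^{s_{aj}}}{\sum_{l\in b}e^{s_{al}}}\quad(j\in b),\qquad
\cL_b=\sum_a\ell_{a,b}.
\]
The last sum runs over the $2|b|$ anchors of $b$, and $\cL_\emptyset=0$.

Let $T\subset[n]$ be the removed set, with $1\le k=|T|\le n/2$, and let $B\ge2$. We consider two training objectives:
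\begin{align}
\text{fixed batches:}\quad & L_T(\theta)=\frac1n\sum_{b\in\mathcal B}\cL_{b\setminus T}(\theta)+\frac\lambda2\|\theta\|^2,\label{eq:fixed}\\
\text{reshuffled batches:}\quad & L_T(\theta)=\frac1B\,\E_{b\subseteq[n]\setminus T,\ |b|=B}\,\cL_b(\theta)+\frac\lambda2\|\theta\|^2.\label{eq:resh}
\end{align}
In \eqref{eq:fixed}, $\mathcal B$ is a partition of $[n]$ into batches of size $B$. This is the objective of \citet{hu} divided by $n$, with their regularization parameter $\delta=\lambda n$. In \eqref{eq:resh}, the batch is uniform and $B\le n-k$. The full-data objective is $L_\emptyset$. A \emph{random} $T$ is uniform among sets of size $k$. Norms are Euclidean or operator norms.

\begin{assumption}\label{ass}
The trained parameter $\hth$ satisfies $\nabla L_\emptyset(\hth)=0$ and $H:=\nabla^2L_\emptyset(\hth)\succeq\mu I$ for some $\mu>0$. On the ball $\|\theta-\hth\|\le r$, every score is $C^3$, with $\|\nabla^qS_{ij}\|\le G^q$ for $q=1,2,3$.
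\end{assumption}

Put $r_0=\min\{r,\mu/(56G^3)\}$. The \emph{retrained model} $\hth_T$ is a minimizer of $L_T$ on the ball $\|\theta-\hth\|\le r_0$. We call $T$ \emph{regular} if this minimizer is unique and interior. It is then a strict local minimizer of $L_T$, and it is the global minimizer if $L_T$ is convex. For a smooth encoder with convex batch losses and $\lambda>0$, Assumption~\ref{ass} holds with $\mu=\lambda$ and some $G$.

\medskip
\noindent{\bf Influence Functions.} The estimators below have the form $\hth-H^{-1}g$, where $g$ approximates
\[
g_T:=\nabla L_T(\hth).
\]
We write $g_j=g_{\{j\}}$. The matrix $H$ does not depend on $T$, so one factorization serves all removed sets.

\section{Influence Function in Contrastive Learning}

\subsection{Influence as Positive and Negative Samples}

Removing $T$ from a batch deletes the anchors that $T$ owns and shrinks the denominators of the others. With $q_a=p_{a,b}(b\cap T)$, this gives the identity
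\begin{equation}\label{eq:exact}
\cL_b-\cL_{b\setminus T}=\underbrace{\sum_{a\text{ owned by }b\cap T}\ell_{a,b}}_{\text{positive role}}\;+\;\underbrace{\sum_{a\text{ owned by }b\setminus T}-\log(1-q_a)}_{\text{negative role}}.
\end{equation}
ECIF keeps the first sum and uses $1/q_a$ in place of $-\log(1-q_a)$. The Taylor expansion that motivates it actually yields $q_a$.

The theorem of \citet[Appendix D]{hu} bounds the distance from ECIF to the minimizer of the resulting surrogate loss by
\[
\frac{C'_HC_H^-{C'_L}^2k^2}{2(\delta+\sigma'_{\min})^3}+\Big(\frac1{\delta+\sigma'_{\min}}+\frac1{\delta+\sigma_{\min}}\Big)C'_Lk.
\]
Here $C'_H,C_H^-,C'_L$ are smoothness constants and $\sigma_{\min},\sigma'_{\min}$ are curvatures of the unnormalized losses. When the curvatures and $\delta$ are of order $n$, the second term is of order $k/n$. A sharper analysis of the surrogate would not help with true retraining, because both replacements for the logarithm are biased at first order.

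\begin{proposition}\label{prop:bias}
There is an instance with fixed batches, $B=2$, $d=1$ and convex losses, and a set $T$ of each size $k\le n/2$, for which
\[
\hth_T-\hth=\frac{4k}{3n}+O\Big(\frac{k^2}{n^2}\Big).
\]
On this instance ECIF predicts the change $-2k/(3n)$. Its variant with $q_a$ in place of $1/q_a$ predicts $k/n$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. We therefore keep the logarithm in \eqref{eq:exact}.

\subsection{Extension to Multiple Samples}

A set can be scored as a whole, or from scores computed once for each pair.

\begin{definition}
The \emph{group} and \emph{additive} estimators are
\[
\grp_T=\hth-H^{-1}g_T,\qquad \add_T=\hth-H^{-1}\tilde g_T,\quad\text{where }\ \tilde g_T=\frac{n-1}{n-|T|}\sum_{j\in T}g_j.
\]
\end{definition}

With fixed batches, $-ng_T$ is the gradient of \eqref{eq:exact} at $\hth$, summed over the batches that meet $T$. The group estimator thus costs the same as ECIF.

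\section{Approximation Error Bound}

The error depends on how much softmax probability the removed pairs receive.

\begin{definition}[Softmax mass]
For $j\in b$, let $M_b(j)=2+\sum_ap_{a,b}(j)$, evaluated at $\hth$ and summed over the anchors of $b$. For $j\notin b$, let $M_b(j)=0$. With $b$ a uniform batch of the full-data objective, put
\[
m_j=\frac{\E_bM_b(j)}{2B},\qquad m(T)=\sum_{j\in T}m_j.
\]
\end{definition}

In a batch of size $B$ we have $\sum_jM_b(j)=4B$. We also have $p_{a,b}(j)\le h/B$, since the scores lie in $[-1/\tau,1/\tau]$. As $\Pr(j\in b)=B/n$, it follows that
\begin{equation}\label{eq:mass}
\frac1n\le m_j\le\frac{2h}n,\qquad\sum_jm_j=2,\qquad\frac1n\sum_jm_j^2\le\frac{4h}{n^2}.
\end{equation}
For random $T$, the variance formula for sampling without replacement gives
\begin{equation}\label{eq:massvar}
\E\,m(T)=\frac{2k}n,\qquad\Var m(T)\le\frac{4kh}{n^2}.
\end{equation}

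\subsection{Upper Bounds}

In the upper bounds, $C$ depends only on $G$, $\mu$ and $r$, and is polynomial in $G$ and $1/\mu$. For a given encoder, $G$ grows at most like $1/\tau$ as $\tau\to0$. Set $c_0=\min\{\mu/(144G^2),\,\mu r_0/(48G)\}$.

\begin{theorem}[Group estimator]\label{thm:group}
Let Assumption~\ref{ass} hold for either objective. Every $T$ with $m(T)\le c_0$ is regular and satisfies
\[
\|\hth_T-\grp_T\|\le\Big(\frac{72G^2}\mu+\frac{168G^4}{\mu^2}\Big)\,m(T)\,\|\grp_T-\hth\|.
\]
Every $T$ satisfies $\|\hth_T-\grp_T\|\le C\,m(T)^2$. Consequently,
\[
\max_{|T|=k}\|\hth_T-\grp_T\|\le C\frac{k^2h^2}{n^2},\qquad\E\|\hth_T-\grp_T\|\le C\frac{k(k+h)}{n^2}.
\]
\end{theorem}

\begin{remark}
At very low temperature $h=B$, but hubs are always rare. By \eqref{eq:mass}, all but a fraction $\alpha$ of the pairs have $m_j\le2/(\alpha n)$. Removing any $k$ of those gives error at most $Ck^2/(\alpha n)^2$, whatever the batch size.
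\end{remark}

\begin{theorem}[Additive estimator]\label{thm:add}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] With fixed batches, $\E\|\hth_T-\add_T\|\le Ck(k+h)/n^2$.
\item[(b)] With reshuffled batches, $\max_{|T|=k}\|\hth_T-\add_T\|\le Ck^2h^2/n^2$.
\item[(c)] With reshuffled batches and $k\le c_0n/4$,
\[
\E\|\hth_T-\add_T\|\le C\frac{kh}{n^2},\qquad\Pr(T\text{ is not regular})\le C\frac{kh}{n^2}.
\]
Both bounds extend to all $k\le n/2$ with an extra factor $\log(2d)$.
\end{enumerate}
\end{theorem}

Part (c) improves on the batch-level rate $(kB/n)^2$ by a factor $kB^2/h\ge kB$. When a small constant fraction of the data is removed, the error is still $O(h/n)$.

The proof represents the gradient of each anchor, for all removed sets at once, by the first surviving element of one random ranking. Two negatives then interact only if they occupy the top two places. Theorems~\ref{thm:group} and~\ref{thm:add} are proved in Appendices~\ref{app:group} and~\ref{app:add}.

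\subsection{Lower Bounds}

A \emph{second-order estimator} is any function of $T$, the batching scheme, $\tau$, $\lambda$, $\hth$, and the values, gradients and Hessians of all $n^2$ scores at $\hth$. ECIF, VIF, the Newton step and both estimators above are of this type.

An \emph{additive rule} is a map $T\mapsto\beta_0+\sum_{j\in T}\beta_j$ on sets of size $k$. Its coefficients may depend arbitrarily on $k$ and on the instance, including all retrained models.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $\lambda,c,C_1>0$ with the following property. Let $\tau\le1/2$, $2\le B\le n/2$ and $1\le k\le n/4$. Each bound below holds on some instance with cosine scores and $d=1$ that satisfies Assumption~\ref{ass} with $G=2$, $r=1/2$ and $\mu=\lambda/2$, and in which every set of size $k$ is regular.
\begin{enumerate}
\item[(a)] Fix any second-order estimator. For either objective, its worst-case error is at least $ck^2h^2/n^2$ if $k\le n/(4h)$. Its mean error is at least $ck(k+h)/n^2$ with fixed batches, and at least $ckh/n^2$ with reshuffled batches.
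\item[(b)] With reshuffled batches, every additive rule has worst-case error at least $ck^2h^2/n^2$ if $k$ is even and $k\le n/(4h)$. Every additive rule has mean error at least $ckh/n^2$ if $k\ge C_1h$.
\item[(c)] With fixed batches, suppose that $12\le B\le e^{2/\tau-4}$, so that $h=B$. If $k$ is even and $k\le cn/h$, every additive rule has worst-case error at least $ckh/n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Application to Misalignment Detection}

Following \citet{hu}, one flags a set as harmful if its removal lowers a validation loss $L_{\rm val}$. For either of our estimators $\tilde\theta_T$, the corresponding task-related score is
\[
\mathrm{IS}(T)=\nabla L_{\rm val}(\hth)^{\top}(\tilde\theta_T-\hth).
\]

\begin{corollary}\label{cor}
Suppose that the gradient and Hessian of $L_{\rm val}$ have norm at most $\gamma$ on $\|\theta-\hth\|\le r_0$. Then the worst-case and mean error bounds of Theorems~\ref{thm:group} and~\ref{thm:add} hold, with an extra factor $C\gamma$, for
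\[
\big|L_{\rm val}(\hth_T)-L_{\rm val}(\hth)-\mathrm{IS}(T)\big|.
\]
For the group estimator this quantity is at most $C\gamma\,m(T)^2$, so any score of larger magnitude has the correct sign.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Conclusion}

We determined how accurately influence functions can predict contrastive retraining. At fixed smoothness and curvature, batch size and temperature enter only through $h=\min\{B,e^{2/\tau}\}$. Reshuffling makes additive scores optimal, whereas fixed batches can require scoring a group as a whole.

The results are theoretical, and we report no experiments. For non-convex models they concern the local minimizer near $\hth$, not retraining from a new initialization. Continuous symmetries of the encoder must be fixed before $H$ can be positive definite. Errors from approximating $H^{-1}$, or from sampling the batch average in \eqref{eq:resh}, add to the errors bounded here.

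\section{Impact Statement}

These bounds indicate when attribution scores can be trusted for dataset cleaning. They do not by themselves give a privacy guarantee for removed data.

\appendix

\section{Error Bound for the Group Estimator}\label{app:group}

Derivatives are evaluated at $\hth$ unless stated otherwise. We write $A_T=\nabla^2L_T(\hth)-H$.

Let $a$ be an anchor owned by $i$, and let $J\sim p_{a,b}$. Along any unit direction, at any point of the ball of Assumption~\ref{ass},
\begin{equation}\label{eq:der}
\begin{aligned}
\ell_{a,b}'&=\E s'_{aJ}-s'_{ai},\qquad\ell_{a,b}''=\E s''_{aJ}+\Var s'_{aJ}-s''_{ai},\\
\ell_{a,b}'''&=\E s'''_{aJ}+3\Cov(s'_{aJ},s''_{aJ})+\E(s'_{aJ}-\E s'_{aJ})^3-s'''_{ai}.
\end{aligned}
\end{equation}
These are bounded in absolute value by $2G$, $3G^2$ and $7G^3$. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal, and the anchors in $L_T$ have total weight at most $2$. Hence $\|\nabla^3L_T\|\le14G^3$ on the ball.

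\begin{lemma}\label{lem:sens}
For either objective,
\[
\|\nabla L_T-\nabla L_\emptyset\|\le12G\,m(T),\qquad\|\nabla^2L_T-\nabla^2L_\emptyset\|\le36G^2\,m(T).
\]
This uses only the bounds on the scores, and not the stationarity of $\hth$.
\end{lemma}

\begin{proof}
Take an anchor of $b$ whose owner is not in $T$. The law $p_{a,b\setminus T}$ is $p_{a,b}$ conditioned on avoiding $T$, so the two laws are at total variation distance $q_a$. By \eqref{eq:der}, the first derivative changes by at most $2Gq_a$, and $\E s''_{aJ}$ changes by at most $2G^2q_a$. The variance is the mean of $\frac12(s'_{aJ}-s'_{aJ'})^2\in[0,2G^2]$ over two independent draws, so it changes by at most $4G^2q_a$.

Now add the $2|b\cap T|$ deleted anchors, and write $M_b(T)=\sum_{j\in T}M_b(j)$. We obtain
\begin{equation}\label{eq:batch}
\|\nabla(\cL_b-\cL_{b\setminus T})\|\le2G\,M_b(T),\qquad\|\nabla^2(\cL_b-\cL_{b\setminus T})\|\le6G^2M_b(T).
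\end{equation}
For fixed batches, $L_\emptyset-L_T=B^{-1}\E_b(\cL_b-\cL_{b\setminus T})$ and $\E_bM_b(T)=2B\,m(T)$, which proves the claim.

For reshuffled batches, draw $b$ uniformly from the full data. Let $F$ be a uniform subset of $[n]\setminus(T\cup b)$ of size $|b\cap T|$, and put $b'=(b\setminus T)\cup F$. The law of $(b',F)$ is invariant under permutations of $[n]\setminus T$. So $b'$ is a uniform retained batch, and given $b'$ and $|F|$, the set $F$ is uniform in $b'$. Therefore
\[
\E M_{b'}(F)=4\E|F|=4Bk/n\le4B\,m(T).
\]
Since $b'\setminus F=b\setminus T$, we have
\[
L_\emptyset-L_T=B^{-1}\E\big[(\cL_b-\cL_{b\setminus T})-(\cL_{b'}-\cL_{b'\setminus F})\big].
\]
Apply \eqref{eq:batch} to both differences.
\end{proof}

\begin{lemma}\label{lem:pert}
If $\|A_T\|\le\mu/4$ and $\|g_T\|\le\mu r_0/4$, then $T$ is regular. In that case every $\Delta$ with $\|\Delta\|\le r_0$ satisfies
\[
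\|\hth_T-\hth-\Delta\|\le\frac2\mu\Big(\|g_T+H\Delta\|+\|A_T\Delta\|+7G^3\|\Delta\|^2\Big).
\]
\end{lemma}

\begin{proof}
On the ball of radius $r_0$, we have $\nabla^2L_T\succeq(\mu-\mu/4-14G^3r_0)I\succeq(\mu/2)I$. On its boundary,
\[
\langle\nabla L_T(\theta),\theta-\hth\rangle\ge\mu r_0^2/2-\|g_T\|r_0>0.
\]
So the minimizer is unique, interior and stationary. Strong convexity gives $\|\hth_T-\hth-\Delta\|\le(2/\mu)\|\nabla L_T(\hth+\Delta)\|$. By Taylor's theorem, this gradient is within $7G^3\|\Delta\|^2$ of $g_T+(H+A_T)\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Take $\Delta=-H^{-1}g_T$. Lemma~\ref{lem:sens} gives $\|\Delta\|\le12Gm(T)/\mu$. If $m(T)\le c_0$, then Lemma~\ref{lem:pert} applies and bounds the error by
\[
\frac2\mu\Big(36G^2+\frac{84G^4}\mu\Big)m(T)\|\Delta\|\le Cm(T)^2.
\]
If $m(T)>c_0$, the error is at most $r_0+\|\Delta\|\le Cm(T)^2$. The last two claims follow from \eqref{eq:mass} and \eqref{eq:massvar}.
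\end{proof}

\section{Error Bound for the Additive Estimator}\label{app:add}

We write $U+x$ and $U-x$ for adding and deleting one element. Put $R_T=g_T-\tilde g_T$, so that
\begin{equation}\label{eq:compare}
\|\add_T-\grp_T\|\le\|R_T\|/\mu.
\end{equation}

\subsection{Interactions Between Removed Pairs}

Fix an anchor $a$ of a batch $b$, owned by $i$. Rank the elements $j\in b$ in increasing order of independent exponential times with rates $e^{s_{aj}}$. Let $J(U)$ be the first element of $U\subseteq b$ in this ranking. Then $J(U)$ has the softmax law on $U$, so
\begin{equation}\label{eq:rank}
\nabla\ell_{a,U}=\E\big[\nabla s_{aJ(U)}-\nabla s_{ai}\big]\qquad\text{for every }U\subseteq b\text{ containing }i.
\end{equation}
By memorylessness, $x$ is first and $y$ is second with probability $p_{a,b}(x)\,p_{a,b-x}(y)$.

\begin{proof}[Proof of Theorem~\ref{thm:add}(a)]
Fix an anchor and its ranking, with top two elements $j_1,j_2$. Let $\Phi(T)=\nabla s_{aJ(b\setminus T)}-\nabla s_{ai}$ if $i\notin T$, and let $\Phi(T)=0$ otherwise. Put
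\[
D(T)=\Phi(T)-\Phi(\emptyset)-\sum_{j\in T}\big(\Phi(\{j\})-\Phi(\emptyset)\big).
\]
Only $j\in\{i,j_1\}$ can contribute to the sum, so $\|D(T)\|\le12G$.

If $T$ misses $\{i,j_1,j_2\}$, then $\Phi(T)=\Phi(\emptyset)$. If $T$ meets this set in exactly one element $j$, then $\Phi(T)=\Phi(\{j\})$. In both cases $D(T)=0$. A random $T$ contains two distinct elements of the set with probability at most $3k^2/n^2$.

By \eqref{eq:rank} and $g_\emptyset=0$, the vector $g_T-\sum_{j\in T}g_j$ is $1/n$ times the sum, over the $2n$ anchors, of the mean of $D(T)$ over rankings. Its expected norm is thus at most $72Gk^2/n^2$. The rescaling in $\tilde g_T$ adds $\frac{k-1}{n-k}\sum_{j\in T}g_j$. By Lemma~\ref{lem:sens} and \eqref{eq:massvar}, this has expected norm at most $48Gk^2/n^2$. Now use \eqref{eq:compare} and Theorem~\ref{thm:group}.
\end{proof}

For reshuffled batches we need a finer estimate. For distinct $x,y\in b$, define
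\[
\Gamma_b(x,y)=\nabla\big(\cL_b-\cL_{b-x}-\cL_{b-y}+\cL_{b-x-y}\big).
\]

\begin{lemma}\label{lem:inter}
If $|b|=B$, then
\[
\max_{x\ne y}\|\Gamma_b(x,y)\|\le\frac{16Gh^2}B,\qquad\sum_{x\ne y}\|\Gamma_b(x,y)\|^2\le256G^2h^2,
\]
where the sum is over ordered pairs.
\end{lemma}

\begin{proof}
Consider an anchor owned by neither $x$ nor $y$. By \eqref{eq:rank}, it contributes the mean of
\[
\nabla s_{aJ(b)}-\nabla s_{aJ(b-x)}-\nabla s_{aJ(b-y)}+\nabla s_{aJ(b-x-y)}.
\]
This vector is zero unless $x$ and $y$ are the top two elements. In that case two of its terms cancel, and its norm is at most $2G$. That event has probability at most $2h^2/(B(B-1))$, and its probabilities sum to at most $2$ over ordered pairs.

An anchor owned by $x$ contributes $\nabla\ell_{a,b}-\nabla\ell_{a,b-y}$, which has norm at most $2Gp_{a,b}(y)\le2Gh/B$. The same holds with $x$ and $y$ exchanged.

There are $2(B-2)$ anchors of the first kind and four of the second. Hence $\|\Gamma_b(x,y)\|\le8Gh^2/B+8Gh/B$, which gives the first bound. Each kind contributes at most $8GB$ to $\sum_{x\ne y}\|\Gamma_b(x,y)\|$. Multiplying this sum by the maximum gives the second bound.
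\end{proof}

\subsection{Martingales Under Reshuffling}

Let $V$ be a finite set and let $t<|V|$. Call a family $(X_U)$, indexed by the subsets of $V$ of size at most $t$, \emph{balanced} if $X_U$ is the average of $X_{U+x}$ over $x\in V\setminus U$ whenever $|U|<t$. A balanced family is a martingale when elements are added in uniformly random order.

\begin{lemma}\label{lem:chain}
For a balanced family of Euclidean vectors,
\begin{align*}
\max_{|T|=t}\|X_T-X_\emptyset\|&\le\sum_{s=0}^{t-1}\max_{|U|=s}\|X_{U+x}-X_{U+x'}\|,\\
\E_{|T|=t}\|X_T-X_\emptyset\|^2&\le\sum_{s=0}^{t-1}\E_{|U|=s}\|X_{U+x}-X_{U+x'}\|^2.
\end{align*}
On the right, the maxima and the uniform expectations also range over distinct $x,x'\in V\setminus U$.
\end{lemma}

\begin{proof}
The increment $X_{U+x}-X_U$ is the average of $X_{U+x}-X_{U+x'}$ over $x'\in V\setminus U$, and the term $x'=x$ is zero. The first bound follows from the triangle inequality. The second follows from the orthogonality of martingale increments and Jensen's inequality.
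\end{proof}

For the rest of this appendix the batches are reshuffled. Deleting a uniform pair and then drawing a uniform batch gives a uniform batch. Hence $(L_U)_{|U|\le k}$ is balanced, and so are $(g_U)$ and $(A_U)$. In particular, $\sum_jg_j=0$. The average of $g_x$ over $x\notin U$ is therefore $-(n-|U|)^{-1}\sum_{j\in U}g_j$. Substituting this in the definition shows that $(\tilde g_U)$ is balanced. Thus $(R_U)$ is balanced, with $R_\emptyset=0$.

\begin{lemma}\label{lem:R}
We have $\max_{|T|=k}\|R_T\|\le512Gk^2h^2/n^2$ and $(\E\|R_T\|^2)^{1/2}\le512Gkh/n^2$.
\end{lemma}

\begin{proof}
For $k=1$ we have $R_T=0$, so let $k\ge2$. We apply Lemma~\ref{lem:chain} twice.

{\bf Step 1.} Fix $x\ne x'$ and let $V=[n]-x-x'$. For $U\subset V$ with $t=|U|\le k-1$, put
\[
W_U=\E_{b_0}\nabla\big(\cL_{b_0+x'}-\cL_{b_0+x}\big),
\]
where $b_0$ is a uniform $(B-1)$-subset of $V\setminus U$. In the difference $L_{U+x}-L_{U+x'}$, batches containing neither $x$ nor $x'$ cancel. The remaining batches have probability $B/(n-t-1)$ in each objective. Hence $g_{U+x}-g_{U+x'}=W_U/(n-t-1)$. The case $U=\emptyset$ gives $(n-1)(g_x-g_{x'})=W_\emptyset$, and so
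\begin{equation}\label{eq:RW}
R_{U+x}-R_{U+x'}=\frac{W_U-W_\emptyset}{n-t-1}.
\end{equation}

{\bf Step 2.} The family $(W_U)$ is balanced on $V$, for the same reason as $(L_U)$. Let $s=|U|\le k-2$ and take distinct $y,y'\in V\setminus U$. The same cancellation gives
\[
W_{U+y}-W_{U+y'}=\frac{B-1}{n-s-3}\,\E_{b_1}\nabla\big(\cL_{b_1+x'+y'}-\cL_{b_1+x+y'}-\cL_{b_1+x'+y}+\cL_{b_1+x+y}\big),
\]
where $b_1$ is a uniform $(B-2)$-subset of $V\setminus(U+y+y')$.

We may replace $\nabla\cL_{b_1+x+y}$ by $\Gamma_{b_1+x+y}(x,y)$, and likewise in the other three terms, because the added terms cancel in the alternating sum. When $x,x',U,y,y',b_1$ are all uniform, each of the four terms involves a uniform batch and a uniform ordered pair within it. Also $n-s-3\ge n/2-1\ge n/4$. Lemma~\ref{lem:inter} therefore gives
\begin{align*}
\max\|W_{U+y}-W_{U+y'}\|&\le\frac{4B}n\cdot4\cdot\frac{16Gh^2}B=\frac{256Gh^2}n,\\
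\E\|W_{U+y}-W_{U+y'}\|^2&\le\frac{16(B-1)^2}{n^2}\cdot16\cdot\frac{256G^2h^2}{B(B-1)}\le\Big(\frac{256Gh}n\Big)^2.
\end{align*}

{\bf Step 3.} Apply Lemma~\ref{lem:chain} to $W$, and average the second bound over $x,x'$. For each size $|U|\le k-1$, we get
\[
\|W_U-W_\emptyset\|\le256Gkh^2/n,\qquad\E\|W_U-W_\emptyset\|^2\le k(256Gh/n)^2.
\]
Insert these bounds in \eqref{eq:RW}, use $n-t-1\ge n/2$, and apply Lemma~\ref{lem:chain} to $R$.
\end{proof}

It remains to control the change of the Hessian. To avoid dependence on the dimension, we bound its action on the predicted step.

\begin{lemma}\label{lem:prod}
Let $\Delta_U=-H^{-1}\tilde g_U$ and $\varepsilon=h/n^2$. For random $T$,
\[
\E\|g_T\|^2+\E\|\Delta_T\|^2+\E\|A_T\Delta_T\|\le Ck\varepsilon,\qquad\E\|A_T\|^2\le C\log(2d)\,k\varepsilon.
\]
\end{lemma}

\begin{proof}
Reveal the elements $x_1,\dots,x_k$ of $T$ in random order, and let $U_t=\{x_1,\dots,x_t\}$. Then $g_{U_t}$, $A_t:=A_{U_t}$ and $\Delta_t:=\Delta_{U_t}$ are martingales starting at zero. Denote their increments by $\mathrm dg_t$, $\mathrm dA_t$ and $\mathrm d\Delta_t$.

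Apply Lemma~\ref{lem:sens} and \eqref{eq:mass} to a single removal from the dataset $[n]\setminus U_{t-1}$, which has at least $n/2$ pairs. This gives
\begin{equation}\label{eq:dA}
\E\big[\|\mathrm dg_t\|^2+\|\mathrm dA_t\|^2\,\big|\,U_{t-1}\big]\le C\varepsilon.
\end{equation}
By orthogonality of increments, $\E\|g_T\|^2\le Ck\varepsilon$. Similarly, for every deterministic vector $f$ and every $t\le k$,
\begin{equation}\label{eq:Af}
\E\|A_tf\|^2\le Ck\varepsilon\|f\|^2.
\end{equation}

Let $f_j=H^{-1}g_j$. Lemma~\ref{lem:sens} and \eqref{eq:mass} give $\frac1n\sum_j\|f_j\|^2\le C\varepsilon$. We have
\[
\mathrm d\Delta_t=-\frac{n-1}{n-t}\big(f_{x_t}-\E[f_{x_t}\mid U_{t-1}]\big).
\]
So every matrix $Q$ determined by $U_{t-1}$ satisfies
\begin{equation}\label{eq:Q}
\E\big[\|Q\,\mathrm d\Delta_t\|^2\,\big|\,U_{t-1}\big]\le\frac8n\sum_{j=1}^n\|Qf_j\|^2.
\end{equation}
Taking $Q=I$ gives $\E\|\mathrm d\Delta_t\|^2\le C\varepsilon$, and hence $\E\|\Delta_t\|^2\le Ck\varepsilon$.

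Now expand the product:
\[
A_T\Delta_T=\sum_{t=1}^k(\mathrm dA_t)\Delta_{t-1}+\sum_{t=1}^kA_{t-1}\,\mathrm d\Delta_t+\sum_{t=1}^k(\mathrm dA_t)\,\mathrm d\Delta_t.
\]
The first two sums consist of martingale increments, each with second moment at most $Ck\varepsilon^2$. For the first sum this follows from \eqref{eq:dA}. For the second it follows from \eqref{eq:Q} with $Q=A_{t-1}$, and then \eqref{eq:Af}. Both sums thus have expected norm at most $Ck\varepsilon$. The same holds for the third sum, by Cauchy--Schwarz in each term.

For the last claim, we use the following consequence of the inequality of \citet{bcl}. For $q\ge2$, the Schatten norm satisfies
\[
\tfrac12\big(\|X+Y\|_q^2+\|X-Y\|_q^2\big)\le\|X\|_q^2+(q-1)\|Y\|_q^2.
\]
If $X$ is fixed and $\E Y=0$, Jensen's inequality gives $\E\|X-Y\|_q^2\ge\|X\|_q^2$. Hence $\E\|X+Y\|_q^2\le\|X\|_q^2+2(q-1)\E\|Y\|_q^2$. Take $q=2+\log d$, so that $\|Y\|\le\|Y\|_q\le e\|Y\|$. Apply the inequality conditionally to each increment of $A_t$, and use \eqref{eq:dA}.
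\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}(b) and (c)]
Part (b) follows from Theorem~\ref{thm:group}, \eqref{eq:compare} and Lemma~\ref{lem:R}.

For (c), let $\mathcal E$ be the event that $\|A_T\|\le\mu/4$, $\|g_T\|\le\mu r_0/4$ and $\|\Delta_T\|\le r_0$. On $\mathcal E$, Lemma~\ref{lem:pert} shows that $T$ is regular and that
\[
\|\hth_T-\add_T\|\le\frac2\mu\big(\|R_T\|+\|A_T\Delta_T\|+7G^3\|\Delta_T\|^2\big).
\]
Off $\mathcal E$, the error is at most $r_0+\|\Delta_T\|\le2r_0+\|\Delta_T\|^2/r_0$. By Lemmas~\ref{lem:R} and~\ref{lem:prod}, the mean error is at most $Ckh/n^2+2r_0\Pr(\mathcal E^c)$.

By Lemma~\ref{lem:sens}, the condition $m(T)\le c_0$ implies $\mathcal E$. If $k\le c_0n/4$, then \eqref{eq:massvar} and Chebyshev's inequality give $\Pr(\mathcal E^c)\le16kh/(c_0^2n^2)$. For any $k\le n/2$, Lemma~\ref{lem:prod} and Markov's inequality give $\Pr(\mathcal E^c)\le C\log(2d)kh/n^2$.
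\end{proof}

\section{Lower Bounds}\label{app:lower}

All constants in this appendix are absolute.

\subsection{A Family of Instances}

Let $z=\theta-\hth\in[-1/2,1/2]$. Choose $\eta\in\{0,1\}$ and numbers $|\kappa_j|\le1/\tau-2$ and $|\sigma_j|\le1$. Set
\begin{equation}\label{eq:inst}
S_{ij}=\kappa_j+\sigma_jz\quad(i\ne j),\qquad S_{jj}=\kappa_j+\eta z^3.
\end{equation}
These scores satisfy the derivative bounds of Assumption~\ref{ass} with $G=2$. To realize them as cosine scores, take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{n+1}$ and put
\[
u_i=\sqrt{1-\tau}\,\mathbf e_0+\sqrt\tau\,\mathbf e_i,\qquad
v_j=\frac{\tau(\kappa_j+\sigma_jz)}{\sqrt{1-\tau}}\,\mathbf e_0+\sqrt\tau\,(\eta z^3-\sigma_jz)\,\mathbf e_j+\rho_j(z)\,\mathbf e_{n+1}.
\]
The squares of the first two coefficients of $v_j$ sum to at most $(1-\tau)+\tau(5/8)^2<1$. So a smooth positive $\rho_j$ makes $v_j$ a unit vector.

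\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Take $B=2$, $\kappa_j=0$, $\sigma_j=1$, $\eta=0$, $\lambda=1$ and $\hth=-1$. Then $L_\emptyset=2\log(1+e^z)+\theta^2/2$ is stationary at $\hth$, and $H=3/2$.

Remove one pair from each of $k$ batches. In each of them the positive term of \eqref{eq:exact} is $2\log(1+e^z)$, with derivative $1$ at $z=0$. Both remaining anchors have $q_a=q:=e^z/(1+e^z)$. The negative terms $-2\log(1-q)$, $2/q$ and $2q$ have derivatives $1$, $-2$ and $1/2$. The predicted changes are therefore $k/(nH)$ times $2$, $-1$ and $3/2$. The first is the group estimator, which is accurate to $O(k^2/n^2)$ by Theorem~\ref{thm:group}.
\end{proof}

We return to the general family, with $k\le n/4$. Let $\Psi_T(z,\omega)$ be the unregularized part of $L_T$, with a free variable $\omega$ in place of $\eta z^3$. By \eqref{eq:der}, its partial derivatives of orders one to three are bounded by an absolute constant.

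At $(0,0)$, each text-to-image softmax equals $p_b(j)=e^{\kappa_j}/\sum_{l\in b}e^{\kappa_l}$, and each image-to-text softmax is uniform. For nonempty $b$, it follows that
\begin{equation}\label{eq:partials}
\partial_z\cL_b=(|b|-1)\sum_{j\in b}\sigma_j\Big(p_b(j)+\frac1{|b|}\Big),\qquad\partial_\omega\cL_b=-2(|b|-1).
\end{equation}
For both objectives, this gives $|\partial_z\Psi_T(0,0)|\le2$ and $-2\le\partial_\omega\Psi_T(0,0)\le-1/2$. With fixed batches, the last inequality uses $n-k-n/B\ge n/4$.

Choose $\hth=-\partial_z\Psi_\emptyset(0,0)/\lambda$, which is stationary for both values of $\eta$. By \eqref{eq:partials},
\begin{equation}\label{eq:gpi}
g_T=\sum_j\sigma_j\big(\pi_j^T-\pi_j^\emptyset\big),
\end{equation}
where $\pi_j^T\ge0$ is the coefficient of $\sigma_j$ in $\partial_z\Psi_T(0,0)$. This coefficient does not depend on $\sigma$ or $\eta$, and it vanishes for $j\in T$.

\begin{lemma}\label{lem:two}
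Let $\lambda$ be a sufficiently large absolute constant. For both values of $\eta$, Assumption~\ref{ass} holds with $\mu=\lambda/2$, and every $T$ of size $k$ is regular. The two retrained values $z_T^0,z_T^1$ satisfy
\[
\frac{g_T^2}{8\lambda^3}\le Y_T:=z_T^1-z_T^0\le\frac{56\,g_T^2}{\lambda^3}.
\]
\end{lemma}

\begin{proof}
Write $L_T^\eta(z)=\Psi_T(z,\eta z^3)+\frac\lambda2(\hth+z)^2$. For large $\lambda$, its second derivative lies in $[\lambda/2,2\lambda]$ on $[-1/2,1/2]$, and $r_0=1/2$. Since $|g_T|\le4$, both minimizers are interior, and $z=z_T^0$ satisfies
\[
\frac{|g_T|}{2\lambda}\le|z|\le\frac{2|g_T|}\lambda\le\frac8\lambda.
\]
Subtracting $(L_T^0)'(z)=0$, we find
\[
(L_T^1)'(z)=\partial_z\Psi_T(z,z^3)-\partial_z\Psi_T(z,0)+3z^2\partial_\omega\Psi_T(z,z^3)=3z^2\partial_\omega\Psi_T(0,0)+O(|z|^3).
\]
For large $\lambda$ this lies in $[-7z^2,-z^2]$. Hence $z^2/(2\lambda)\le Y_T\le14z^2/\lambda$, which gives the claim.
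\end{proof}

\paragraph{Hubs.} Let $K$ be the union of disjoint sets $K_+$ and $K_-$, each of size $\lfloor n/(2h)\rfloor\ge n/(4h)$. With fixed batches, spread $K$ as evenly as possible over the batches. Put $w=\max\{1,e^{-4}h\}$. Set $\kappa_j=\frac12\log w$ on $K$ and $\kappa_j=-\frac12\log w$ elsewhere, so that $|\kappa_j|\le1/\tau-2$. We claim that
\begin{equation}\label{eq:hub}
\pi_j^T\ge\frac w{8n}\ge\frac h{8e^4n}\qquad(j\in K\setminus T).
\end{equation}
This is claimed for $T=\emptyset$ with fixed batches, and for all $|T|\le n/4$ with reshuffled batches.

In these cases, given $j\in b$, the number $\nu$ of other hubs in $b$ has mean at most $2B/h$. We have $p_b(j)\ge w/(w+w\nu+B)$ and $w\le h\le B$. So Jensen's inequality gives $\E[p_b(j)\mid j\in b]\ge w/(4B)$. Finally, \eqref{eq:partials} gives $\pi_j^T\ge\frac{B-1}n\E[p_b(j)\mid j\in b]$, which proves \eqref{eq:hub}.

\subsection{Proof of Theorem~\ref{thm:lower}}

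\paragraph{Part (a).} The instances with $\eta=0$ and $\eta=1$ give a second-order estimator identical input. Its two errors at $T$ therefore sum to at least $Y_T\ge g_T^2/(8\lambda^3)$. It suffices to make $g_T^2$ large.

For the worst case, take $T\subseteq K$ and $\sigma=\mathbf 1_T$. Then \eqref{eq:gpi} and \eqref{eq:hub} give $|g_T|=\sum_{j\in T}\pi_j^\emptyset\ge ckh/n$.

For random $T$, let the $\sigma_j$ be independent uniform signs. Then
\[
\E_\sigma\E_T\,g_T^2\ge\E_T\sum_{j\in T\cap K}(\pi_j^\emptyset)^2\ge\frac{k|K|}n\Big(\frac h{8e^4n}\Big)^2\ge\frac{ckh}{n^2}.
\]
So some fixed $\sigma$ has $\E_Tg_T^2\ge ckh/n^2$, for either objective.

With fixed batches, consider also $\sigma\equiv1$. By \eqref{eq:partials}, every $T$ satisfies
\[
|g_T|=\frac2n\sum_{b\in\mathcal B}\min\{|b\cap T|,B-1\}\ge\frac kn.
\]
The better of these two choices of $\sigma$ gives the bound $ck(k+h)/n^2$.

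\paragraph{Part (b).} Take $\sigma=\mathbf 1_{K_+}-\mathbf 1_{K_-}$. If both instances admit additive rules with a given error, their difference approximates $Y_T$ with at most twice that error. So it suffices to show that $Y$ is far from every additive rule.

Put $N=|T\cap K|$ and $Z=|T\cap K_+|-|T\cap K_-|$. By symmetry, $Y_T$ is a function $Y(N,Z)$. When $N<|K|$, all surviving hubs have a common coefficient $\pi(N)\ge ch/n$, and \eqref{eq:gpi} becomes $g_T=-\pi(N)Z$.

For the worst case, take $T_1\subseteq K_+$ and $T_2\subseteq K_-$ of size $k$. Split $T_1\cup T_2$ into two sets $T_3,T_4$ of size $k$, each with $Z=0$. Every additive rule has the same total on $T_1,T_2$ as on $T_3,T_4$. By Lemma~\ref{lem:two}, however, $Y_{T_3}=Y_{T_4}=0$ and $Y_{T_1},Y_{T_2}\ge ck^2h^2/n^2$. So the rule has an error of this order on one of the four sets.

For random $T$, average the rule over all permutations that preserve $K_+$ and $K_-$. By convexity this does not increase its mean error, and the averaged rule is affine in $(N,Z)$. Given $N$, the law of $Z$ is symmetric. The conditional mean error is therefore at least
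\begin{equation}\label{eq:cond}
\inf_{\beta\in\mathbb R}\E\big[|\bar Y-\beta|\,\big|\,N\big],\qquad\bar Y=\tfrac12\big(Y(N,Z)+Y(N,-Z)\big).
\end{equation}

We have $k/(2h)\le\E N\le|K|/4$ and $\Var N\le\E N$. If $k\ge16h$, Chebyshev's inequality shows that $k/(4h)\le N\le|K|/2$ with probability at least $1/2$. Given such an $N$, the variable $Z$ is twice a centered hypergeometric variable, with variance
\[
\varsigma^2=\frac{N(|K|-N)}{|K|-1}\ge\frac k{8h}.
\]
A standardized hypergeometric variable converges to the standard normal law whenever its variance tends to infinity \citep{hajek}. So for large $C_1$ and $k\ge C_1h$, each of the events $Z^2\ge\varsigma^2$ and $Z^2\le\varsigma^2/896$ has conditional probability at least an absolute constant.

By Lemma~\ref{lem:two}, $\bar Y\ge\pi(N)^2\varsigma^2/(8\lambda^3)$ on the first event, and $\bar Y$ is at most half this value on the second. Hence \eqref{eq:cond} is at least a constant times $\pi(N)^2\varsigma^2$, which is at least $ckh/n^2$.

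\paragraph{Part (c).} Now place two hubs in every batch, with $w=B$. This is admissible because $B\le e^{2/\tau-4}$. Let $\sigma$ be the indicator of the hubs, and let $\eta=0$. Write $\phi_t$ for the value of $\partial_z\cL_{b\setminus T}$ when $t$ hubs and all other pairs of $b$ remain. By \eqref{eq:partials}, $\phi_0=0$ and
\[
\phi_1=\frac{(B-2)(B+2)}{2(B-1)}\ge\frac B2,\qquad\phi_2=(B-1)\Big(\frac{2B}{3B-2}+\frac2B\Big)\le\frac{2B}3+2.
\]
Choose $k$ batches. Let $T_1$ contain both hubs from half of them, and let $T_2$ contain both hubs from the other half. Let $T_3$ contain one hub from each chosen batch, and let $T_4$ contain the other. As $B\ge12$,
\[
g_{T_3}+g_{T_4}-g_{T_1}-g_{T_2}=\frac kn(2\phi_1-\phi_2)\ge\frac{kB}{6n}.
\]
Theorem~\ref{thm:group} and the bound $H\le2\lambda$ give
\[
|\hth_{T_3}+\hth_{T_4}-\hth_{T_1}-\hth_{T_2}|\ge\frac{kB}{12\lambda n}-C\frac{k^2B^2}{n^2}.
\]
The same alternating sum vanishes for every additive rule. When $kB/n$ is below a small constant, the rule must therefore err by at least $ckB/n$ on one of the four sets. \qed

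\section{Task-related Influence Score}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\Delta^*=\hth_T-\hth$ and $\Delta=\tilde\theta_T-\hth$. By Taylor's theorem, the error of the score is at most $\gamma\|\Delta^*-\Delta\|+\frac\gamma2\|\Delta^*\|^2$. Moreover,
\[
\|\Delta^*\|^2\le\|\Delta\|^2+2\langle\Delta^*,\Delta^*-\Delta\rangle\le\|\Delta\|^2+2r_0\|\Delta^*-\Delta\|.
\]
Lemma~\ref{lem:sens} gives $\|\Delta\|^2\le Cm(T)^2$ for both estimators. For the additive estimator under reshuffling, Lemma~\ref{lem:prod} gives $\E\|\Delta\|^2\le Ckh/n^2$. Combine these bounds with \eqref{eq:mass}, \eqref{eq:massvar} and Theorems~\ref{thm:group} and~\ref{thm:add}.
\end{proof}

\end{document}
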